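# Sampling of Graph Signals without Submodularity: A Dichotomy for Concave Spectral Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider choosing where to measure a noisy bandlimited graph signal, when a choice is scored by the increase in the trace of a concave function of the posterior precision. The reduction in mean squared error (MSE) is one such criterion, and its guarantees from weak submodularity vanish as the noise tends to zero. We determine exactly which criteria and which ranges of prior variances admit a constant-factor approximation under matroid constraints. Unless P = NP, they are those for which two scalar measurements are never jointly worth more than a constant times the sum of their separate values. For the standard criteria, that constant gives the best achievable factor up to a logarithm. For white priors, a randomized ascent along leverage scores attains the factor $1/5$ for every concave criterion, noise level and matroid. This holds although the MSE reduction can be arbitrarily far from every submodular function.

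**Index Terms:** graph signal processing, sampling, experimental design, leverage scores, hardness of approximation

## 1. Introduction

A graph signal assigns a value to each node of a network. It is bandlimited if it lies in the span of a few graph Fourier modes. Such a signal can be estimated from noisy readings at a few nodes, and the sampling problem asks which nodes to read. The usual criteria are spectral functions of the error covariance, and most of them are not submodular.

Chamon and Ribeiro [2] and Bian et al. [3] analyzed greedy selection for the MSE by bounding its departure from submodularity. Hashemi, Shafipour, Vikalo and Mateos [1] treated a randomized greedy scheme with a general prior covariance $P$. It attains about $1-e^{-1/c}$ of the optimal MSE reduction, where the curvature satisfies
$$c\le\rho^2\big(1+\lambda_{\max}(P)/\sigma^2\big)^3 .$$
Here $\rho$ is the condition number of $P$ and $\sigma^2$ is the noise variance. Weak submodularity also gives guarantees under matroid constraints [4, 5]. All of these factors tend to zero with the noise, even for a white prior.

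Noise-independent guarantees are known in two situations. A trace criterion is submodular when its derivative is operator decreasing, as for the logarithm [6, 7]; this excludes the MSE and every other bounded criterion. Determinantal rounding approximates the residual MSE for scalar measurements when the budget exceeds the dimension or the effective dimension [8, 9, 10]. Under partition constraints, the residual error in A-optimal design is hard to approximate [11].

This paper settles when a noise-independent guarantee exists, for all concave spectral criteria at once. The deciding quantity is a ratio $\gamma$ that involves only two measurements and the prior.

- For a white prior, every concave criterion can be approximated within $1/5$ over any matroid. Equivalently, this holds for $\operatorname{Tr}\phi(K_{SS})$ over principal submatrices of any positive semidefinite $K$ (Theorem 1).
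- For general priors we achieve $\Omega(\gamma^2)$, and $\Omega(\gamma/\log(2/\gamma))$ under a unimodality condition that the standard criteria satisfy. Beating $\gamma$ is NP-hard (Theorems 1–3).
- If $\gamma=0$, no constant factor is possible unless P = NP, even when each sensor reads one node (Theorem 4).

**Notation.** Eigenvalues $\lambda_j(\cdot)$ are in decreasing order, and $\preceq$ is the positive semidefinite (PSD) order. Scalar functions act on symmetric matrices through their eigenvalues. We write $A_S=\sum_{i\in S}A_i$, and $\phi'$ is the right derivative. We write $R\sim z$ if $R$ contains each $i$ independently with probability $z_i$.

## 2. Preliminaries and Problem Statement

Let the signal be $U\bar x$, where $U\in\mathbb R^{N\times k}$ has orthonormal columns and $\bar x$ has mean zero and covariance $P\succ0$. Each of $n$ candidate sensors reads one or more nodes, with independent noise of variance $\sigma^2$. The information matrix $A_i$ of sensor $i$ is the sum of $\sigma^{-2}uu^\top$ over the corresponding rows $u$ of $U$. The linear least mean square estimator based on a set $S$ has error covariance $(P^{-1}+A_S)^{-1}$.

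Every family of PSD matrices $A_i$ arises this way. Choose $\sigma$ with $\sigma^2A_{[n]}\preceq I$, and complete $U$ with unobserved nodes given by the rows of $(I-\sigma^2A_{[n]})^{1/2}$. Single-node sensors correspond to matrices of rank one.

We assume $\alpha I\preceq P^{-1}\preceq(\alpha+\beta)I$ and put $B=P^{-1}-\alpha I$, so that $0\preceq B\preceq\beta I$. White priors have $\beta=0$. A *criterion* is a nonzero, concave, nondecreasing $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$ and $\phi'(0)<\infty$. Define
$$F_B(A)=\operatorname{Tr}\phi(B+A)-\operatorname{Tr}\phi(B).$$
The sampling problem is
$$\max_S\ f(S)=F_B(A_S)\quad\text{s.t.}\quad S\in\mathcal I, \tag{1}$$
where $\mathcal I$ is a loopless matroid given by an independence oracle. The choice $\phi(x)=1/\alpha-1/(\alpha+x)$ with a cardinality constraint gives the objective of [1]. We regard $\phi$ and $\beta$ as fixed, with $\phi$ computable in polynomial time.

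We use three standard facts [12, 13].

**(F1)** On PSD matrices, $X\mapsto\operatorname{Tr}\phi(X)$ is monotone, concave and subadditive (Rotfel'd's inequality). It is at most $\sum_j\phi(X_{jj})$.

**(F2)** For $A\succeq0$, let $\nu(x)$ be the number of eigenvalues of $B+A$ above $x$ minus the same number for $B$. Then $\nu\ge0$, and $\nu\le1$ if $A$ has rank one. For $s>0$,
$$F_B(A)=\int_0^\infty\!\phi'\nu,\qquad \operatorname{Tr}A=\int_0^\infty\!\nu,\qquad \ln\frac{\det(sI+B+A)}{\det(sI+B)}=\int_0^\infty\!\frac{\nu(x)}{s+x}\,dx .$$

**(F3)** If $x_1<x_1'<\dots<x_d<x_d'$, there is a vector $a$ such that $\operatorname{diag}(x_j)+aa^\top$ has eigenvalues $x_j'$.

The *pair ratio* of $(\phi,\beta)$ is
$$\gamma=\inf\frac{F_B(a_1a_1^\top)+F_B(a_2a_2^\top)}{F_B(a_1a_1^\top+a_2a_2^\top)}. \tag{2}$$
The infimum is over all dimensions, all $0\preceq B\preceq\beta I$, and all vectors for which the denominator is positive. Taking $a_2=0$ shows $\gamma\le1$, and (F1) gives $\gamma=1$ when $\beta=0$. Unlike the curvature, $\gamma$ never conditions on earlier measurements.

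We also need a scalar counterpart of $\gamma$. Let $\ell(E)=\int_E dx/x$. For $0<y\le\beta$ and $h>0$, put
$$W_y(h)=\sup\Big\{\int_E\phi' : E\subseteq(0,y],\ \ell(E)\le h\Big\},\qquad \omega_y(h)=\phi(e^hy)-\phi(y).$$
These are the values of raising the log-determinant by $h$ in the best way below level $y$, and of doing so starting from level $y$. Let $\kappa\in[1,\infty]$ be the least constant such that
$$W_y(h)\le\kappa\,\omega_y(h)\quad\text{for all }0<y\le\beta,\ h>0. \tag{3}$$

Let $v(x)=x\phi'(x)$ and $V(y)=\sup_{x\le y}v(x)$. We call $\phi$ *unimodal* if $v$ is first nondecreasing and then nonincreasing, where either phase may be absent. Testing $E=[e^{-h}x,x]$, and using $\int_E\phi'=\int_Ev\,d\ell$, gives
$$(1-e^{-h})V(y)\le W_y(h)\le hV(y). \tag{4}$$
When $\kappa<\infty$, letting $h\to0$ in (3) yields
$$V(y)\le\kappa\,v(y)\qquad(0<y\le\beta). \tag{5}$$

## 3. A Sampling Scheme for Concave Criteria

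We first treat a family of basic objectives and then reduce (1) to it.

### 3.1. Sampling via leverage score ascent

A *hinge sum* is a set function
$$H(S)=\sum_r w_r\operatorname{Tr}\min(1,X_S^r),\qquad w_r\ge0,\quad X_i^r\succeq0 .$$
For $b\in\{1,2\}$, define
$$\xi_i^b(S)=\sum_rw_r\operatorname{Tr}\big[X_i^r(bI+X^r_{S\cup\{i\}})^{-1}\big],\qquad D_b(S)=\sum_rw_r\operatorname{Tr}\big[X_S^r(bI+X_S^r)^{-1}\big].$$

The $\xi_i^b$ are sums of ridge leverage scores, whose monotonicity is familiar from matrix approximation [14]. We use them in place of marginal gains, as shares of the total value. Arguments with such shares go back to utility games [15], their no-regret analysis [16], and correlation gaps [17].

**Proposition 1.** *For all sets $S$ and $O$:*

*(a) $\xi_i^b(S)$ is nonnegative and nonincreasing in $S$, and $\sum_{i\in S}\xi_i^b(S)=D_b(S)$.*

*(b) $2D_1(S)+D_2(S)\le3H(S)$.*

*(c) $H(O)\le2\sum_{i\in O}\xi_i^1(S)+D_2(S)$.*

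*Proof.* It suffices to treat one term $r$ with weight one. Part (a) holds because inversion reverses the PSD order. Part (b) is the scalar inequality $\frac{2x}{1+x}+\frac{x}{2+x}\le3\min(1,x)$.

For (c), let $C=I+X_S$ and $Y=\min(1,X_O)$, so that $Y\preceq X_O$ and $Y\preceq I$. The map
$$Z\mapsto\operatorname{Tr}Z(C+Z)^{-1}=\operatorname{Tr}I-\operatorname{Tr}C(C+Z)^{-1}$$
is monotone. Since $X_{S\cup\{i\}}\preceq X_S+X_O$ for $i\in O$,
$$\sum_{i\in O}\xi_i^1(S)\ge\operatorname{Tr}X_O(C+X_O)^{-1}\ge\operatorname{Tr}Y(C+Y)^{-1}\ge\operatorname{Tr}Y(2I+X_S)^{-1}.$$
Now $2(2I+X_S)^{-1}=I-X_S(2I+X_S)^{-1}$ and $Y\preceq I$. Twice the right side is therefore at least $\operatorname{Tr}Y-D_2(S)$. ∎

For rounding we use the monotone contention resolution scheme of Chekuri, Vondrák and Zenklusen [18]. Let $\mathcal Z$ be the matroid polytope, $z\in\mathcal Z$ and $\epsilon>0$. Their scheme is a randomized polynomial-time map that sends each $R\subseteq\operatorname{supp}z$ to an independent set $\pi_z(R)\subseteq R$. For each $i\in\operatorname{supp}z$, the probability
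$$p_i(R)=\Pr\big[i\in\pi_z(R\cup\{i\})\big]$$
is nonincreasing in $R$, and $\mathbb E_{R\sim z}\,p_i(R)\ge1-1/e-\epsilon$.

> **Algorithm 1: Leverage score ascent**
>
> **Input:** a nonzero hinge sum $H$, a matroid, and $\epsilon>0$.
>
> 1. Set $z^1=0$, $\mu=\max_iH(\{i\})$ and $T=\lceil(2n/\epsilon)^2\rceil$.
> 2. For $t=1,\dots,T$, draw $R_t\sim z^t$ and set $g_i^t=\xi_i^1(R_t)$ for every $i$. Let $z^{t+1}$ be the Euclidean projection of $z^t+g^t/(\mu\sqrt T)$ onto $\mathcal Z$.
> 3. Choose $t\in[T]$ uniformly and return $S=\pi_{z^t}(R_t)$.

**Proposition 2.** *With $\epsilon=10^{-3}$, Algorithm 1 returns an independent set $S$ with $\mathbb E\,H(S)\ge0.21\max_{O\in\mathcal I}H(O)$.*

*Proof.* Let $O$ be optimal. Then $0\le g_i^t\le\mu\le H(O)$. As in online gradient ascent [19], nonexpansiveness of the projection gives
$$\|z^{t+1}-\mathbf 1_O\|^2\le\|z^t-\mathbf 1_O\|^2-\frac{2\langle g^t,\mathbf 1_O-z^t\rangle}{\mu\sqrt T}+\frac nT .$$
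Summing over $t$, we get $\frac1T\sum_t\langle g^t,\mathbf 1_O-z^t\rangle\le n\mu/\sqrt T\le\epsilon H(O)/2$.

The value $\xi_i^1(R)$ does not depend on whether $i\in R$. Hence, conditionally on $z^t$, we have $\mathbb E\langle g^t,z^t\rangle=\mathbb E D_1(R_t)$. Proposition 1(c) then gives, for uniform $t$,
$$(1-\epsilon)H(O)\le\mathbb E\big[2D_1(R_t)+D_2(R_t)\big]. \tag{6}$$

Next fix $z$ and let $R\sim z$. Removing elements only increases the shares, so
$$\mathbb E D_b(\pi_z(R))\ge\sum_iz_i\,\mathbb E\big[p_i(R)\xi_i^b(R)\big]\ge(1-1/e-\epsilon)\,\mathbb E D_b(R).$$
The last step is Harris's inequality for two nonincreasing functions of independent variables. With (6) and Proposition 1(b), this gives
$$3\,\mathbb E H(S)\ge(1-\epsilon)(1-1/e-\epsilon)H(O)\ge0.63\,H(O).\qquad∎$$

### 3.2. Sampling with a general prior

When $B\ne0$, the objective in (1) need not be subadditive, so it need not be a hinge sum. We replace it by a mixture of capped log-determinants, each whitened by a different regularization of the prior.

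Assume $\beta>0$ and $\kappa<\infty$, and put $\phi_+(x)=\phi(\beta+x)-\phi(\beta)$. Extend $V$ by the constant $\bar V=V(\beta)$ beyond $\beta$. Concavity of $\phi$ makes $V(x)/x$ nonincreasing, so $V(x)\le V(y)(1+x/y)$ for all $x,y>0$. The least concave majorant $\hat V$ of $V$ therefore satisfies $V\le\hat V\le2V$.

The function $\hat V$ is at most $\phi'(0)x$ and equals $\bar V$ on $[\beta,\infty)$. It can thus be written as
$$\hat V(x)=\int_0^{\bar V}\min(1,x/s_\tau)\,d\tau, \tag{7}$$
with $s_\tau\in(0,\beta]$ nondecreasing in $\tau$. Explicitly, $s_\tau$ is the quantile function of the measure $-s\,d\hat V'(s)$. Put
$$L_\tau=\{x\le\beta:v(x)>\tau\},\qquad c_\tau=1+\ell(L_\tau),\qquad M_\tau=B+s_\tau I.$$
With $h_j^\tau=\ln\big(1+\lambda_j(M_\tau^{-1/2}AM_\tau^{-1/2})\big)$, define
$$G(A)=\operatorname{Tr}\phi_+(A)+2\int_0^{\bar V}\sum_j\min(c_\tau,h_j^\tau)\,d\tau. \tag{8}$$

**Proposition 3.** *For all $A\succeq0$ and $0\preceq B\preceq\beta I$,*
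$$F_B(A)\le G(A)\le7\kappa\,F_B(A).$$

*Proof.* Let $\eta_j=\max(0,\lambda_j(B+A)-\beta)$. Weyl's inequality gives $\eta_j\le\lambda_j(A)$. By (F2), $F_B(A)=F^-+F^+$, where
$$F^-=\int_0^\beta\phi'\nu,\qquad F^+=\sum_j\phi_+(\eta_j).$$

*The first inequality.* Clearly $F^+\le\operatorname{Tr}\phi_+(A)$. To bound $F^-$, let $J_\tau=(0,s_\tau)\cup L_\tau$. For $0<x\le\beta$ we claim
$$v(x)\le\int_0^{\bar V}\mathbf 1_{J_\tau}(x)\min(1,x/s_\tau)\,d\tau .$$
If $s_\tau\le x$ for all $\tau<v(x)$, the integrand is $1$ for those $\tau$. Otherwise, monotonicity of $s_\tau$ puts $x$ in every $J_\tau$, and the integral equals $\hat V(x)\ge v(x)$. This proves the claim. Since $\min(1,x/s)\le2x/(s+x)$,
$$F^-\le2\int_0^{\bar V}\int_{J_\tau}\frac{\nu(x)}{s_\tau+x}\,dx\,d\tau. \tag{9}$$

Fix $\tau$. The eigendecomposition of $M_\tau^{-1/2}AM_\tau^{-1/2}$ gives $A=\sum_ja_ja_j^\top$ with the vectors $M_\tau^{-1/2}a_j$ orthogonal. Add these terms to $B$ one at a time. By (F2), this splits $\nu=\sum_j\nu_j$ with
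$$0\le\nu_j\le1,\qquad\int_0^\infty\frac{\nu_j(x)}{s_\tau+x}\,dx=h_j^\tau .$$
Also $\int_{J_\tau}dx/(s_\tau+x)\le\ln2+\ell(L_\tau)\le c_\tau$. The inner integral in (9) is therefore at most $\sum_j\min(c_\tau,h_j^\tau)$, and $F_B(A)\le G(A)$ follows.

*The second inequality.* The slope of $\phi_+$ is at most $\phi'(\beta)$, and $\sum_j(\lambda_j(A)-\eta_j)=\int_0^\beta\nu$. Hence
$$\operatorname{Tr}\phi_+(A)\le F^++\phi'(\beta)\int_0^\beta\nu\le F_B(A). \tag{10}$$

Fix $\tau$ and let $d_j=\ln(1+\eta_j/(s_\tau+\beta))$. Since $M_\tau\preceq(s_\tau+\beta)I$, we have $e^{h_j^\tau}\ge\lambda_j(M_\tau+A)/(s_\tau+\beta)$. Together with $h_j^\tau\ge0$, this gives $h_j^\tau\ge d_j$. By (F2),
$$\sum_j(h_j^\tau-d_j)=\int_0^\beta\frac{\nu(x)}{s_\tau+x}\,dx .$$
Let $\bar d_j=\ln(1+\eta_j/\beta)\ge d_j$, which does not depend on $\tau$. Then
$$\sum_j\min(c_\tau,h_j^\tau)\le\int_0^\beta\frac{\nu(x)}{s_\tau+x}\,dx+\sum_j\min(c_\tau,\bar d_j). \tag{11}$$

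We integrate the two terms over $\tau$. By (7) and (5),
$$\int_0^{\bar V}\frac{d\tau}{s_\tau+x}\le\frac{\hat V(x)}x\le2\kappa\,\phi'(x),$$
so the first term contributes at most $2\kappa F^-$.

For the second term, the supremum defining $W_\beta(h)$ takes $E$ where $v$ is largest, so $W_\beta(h)=\int_0^{\bar V}\min(\ell(L_\tau),h)\,d\tau$. By (4), $\bar V\min(1,h)\le2W_\beta(h)$. Hence
$$\int_0^{\bar V}\min(c_\tau,\bar d_j)\,d\tau\le3W_\beta(\bar d_j)\le3\kappa\,\omega_\beta(\bar d_j)=3\kappa\,\phi_+(\eta_j).$$
Combining these bounds with (10),
$$G(A)\le F_B(A)+4\kappa F^-+6\kappa F^+\le7\kappa F_B(A).\qquad∎$$

**Performance guarantees.** Propositions 2 and 3 give a factor that does not involve the noise level, the bandwidth or the budget.

**Theorem 1.** *Let $O$ be optimal for (1). If $\kappa<\infty$, a randomized polynomial-time algorithm returns $S\in\mathcal I$ with*
$$\mathbb E f(S)\ge\frac{f(O)}{35\kappa}.$$
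*For white priors, $\mathbb E f(S)\ge f(O)/5$ for every criterion.*

*Proof.* Let $\psi$ be any criterion. Choose $x_0>0$ with $\psi(x_0)\ge\psi'(0)x_0/1.01$. Interpolate $\psi$ linearly at $0$ and at the points $1.01^jx_0$, $j\ge0$, until the largest eigenvalue that can occur is passed, and continue it as a constant. On the relevant range, the interpolant lies between $\psi/1.01$ and $\psi$. It is a nonnegative combination of polynomially many functions $\min(1,x/t)$. Thus $\operatorname{Tr}\psi(X_S)$ is within a factor $1.01$ of a hinge sum. For $\beta=0$, Proposition 2 finishes the proof.

Let $\beta>0$. By (5), $\phi'(\beta)>0$. On $[0,\beta]$, round $\phi'$ down to values $1.01^j\phi'(\beta)$. This preserves concavity and, by (F2), changes $f$ and $\kappa$ by factors of at most $1.01$. Now $\hat V$ is piecewise linear, so $s_\tau$ takes finitely many values.

Grouping (8) by these values expresses $G(A_S)$ as a finite sum of terms $\operatorname{Tr}\psi(X_S)$. Each $\psi$ is a criterion, because $\min(c,\ln(1+x))$ is concave. Apply Algorithm 1 to the resulting hinge sum. By Proposition 3, the overall factor is at least
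$$\frac{0.21}{7\cdot1.01^3\,\kappa}\ge\frac1{35\kappa}.\qquad∎$$

If $K$ is the Gram matrix of vectors $a_i$, then $K_{SS}$ and $\sum_{i\in S}a_ia_i^\top$ have the same nonzero eigenvalues. So the factor $1/5$ holds for maximizing $\operatorname{Tr}\phi(K_{SS})$. It also holds, for every prior, for the relative criteria $\operatorname{Tr}\phi(P^{1/2}A_SP^{1/2})$.

## 4. Limits of Efficient Sampling

### 4.1. The pair ratio cannot be beaten

We use the hardness of Label Cover [20, 21]. An instance is a bipartite graph with edge set $\mathcal E$, two label alphabets, and a map $\varpi_e$ from left labels to right labels for each edge. A labeling satisfies $e$ if $\varpi_e$ sends the label of its left end to that of its right end. For every $\delta>0$, it is NP-hard to distinguish satisfiable instances from those in which at most $\delta|\mathcal E|$ edges can be satisfied. The alphabet sizes and the maximum degree depend only on $\delta$.

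We also use the Small Set Expansion Hypothesis [22]. In a regular graph, let $\Phi(S)$ be the fraction of edge ends in $S$ whose edge leaves $S$. The hypothesis says that for every $\delta>0$ there is $\zeta>0$ for which the following is NP-hard. Among sets containing a $\zeta$ fraction of the vertices, decide whether some set has $\Phi\le\delta$ or all have $\Phi\ge1-\delta$.

**Theorem 2.** *Let $\epsilon>0$ and $\gamma+\epsilon\le1$. Approximating (1) within $\gamma+\epsilon$ is NP-hard under a partition matroid. Under the Small Set Expansion Hypothesis, it is NP-hard under a cardinality constraint.*

*Proof.* By continuity, there are rational $B,a_1,a_2$ whose values in (2) satisfy $F_1+F_2<(\gamma+\epsilon/2)F_{12}$. Here $F_1,F_2$ are the separate values and $F_{12}$ is the joint value.

Given a Label Cover instance, take a direct sum of copies of $B$, one for each pair of an edge and a right label. There is one sensor for each vertex and label.

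- A left vertex with label $l$ adds $a_1a_1^\top$ to copy $(e,\varpi_e(l))$ for each incident edge $e$.
- A right vertex with label $l$ adds $a_2a_2^\top$ to copy $(e,l)$ for each incident edge $e$.

Allow one sensor per vertex. By monotonicity, we need only consider complete labelings. An edge contributes $F_{12}$ if it is satisfied and $F_1+F_2$ otherwise. The optimum is thus $|\mathcal E|F_{12}$ in the first case, and at most $|\mathcal E|(F_1+F_2+\delta F_{12})$ in the second. Take $\delta=\epsilon/2$.

For a $d$-regular graph, take one copy for each ordered pair of adjacent vertices. The first vertex adds $a_1a_1^\top$ to this copy, and the second adds $a_2a_2^\top$. Then
$$f(S)=d|S|\big[(1-\Phi(S))F_{12}+\Phi(S)(F_1+F_2)\big],$$
and the second claim follows by taking $\delta$ small. ∎

### 4.2. Comparing the two parameters

It remains to show that a large $\kappa$ forces a small $\gamma$. We mix a valuable measurement with a nuisance direction that is worth little. Alone, the mixed measurement reveals almost nothing but the nuisance.

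**Proposition 4.** *Let $1\le r<\kappa/2$. There are $y\in(0,\beta]$ and $h\ge\ln2$ such that $W:=W_y(h)>r\,\omega_y(h)$. There are also a diagonal matrix $0\prec B_0\preceq yI$ and a vector $a$ with the following property. For $q\ge0$, put $a(q)=(a,\sqrt{qy})$ and $\chi(q)=F_{B_0\oplus y}\big(a(q)a(q)^\top\big)$. Then $\chi(0)\ge W/2$, and*
$$\chi(q)\le\phi((q+2)y)-\phi(y)+W\min\Big(1,\frac{2e^h}{1+q}\Big). \tag{12}$$

*Proof.* Choose $y,h$ with $W_y(h)>2r\,\omega_y(h)$. Suppose $h<\ln2$. Then (4) gives $W_y(h)\le2hW_y(\ln2)$, and concavity gives $\omega_y(h)\ge h\,\omega_y(\ln2)$. So we may replace $h$ by $\ln 2$. In either case $W>r\,\omega_y(h)$, and $V(y)\le2W$ by (4).

Choose a finite union $E\subseteq(0,y]$ of disjoint intervals $[x_j,x_j']$ with $\ell(E)\le h$ and $\int_E\phi'\ge W/2$. Let $B_0=\operatorname{diag}(x_j)$ and take $a$ from (F3). Then $\chi(0)=\int_E\phi'\in[W/2,W]$. Comparing traces and determinants gives
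$$\|a\|^2\le y,\qquad1+a^\top B_0^{-1}a=e^{\ell(E)}\le e^h .$$

Direct multiplication shows that $(B_0\oplus y)+a(q)a(q)^\top=(C\oplus0)+ww^\top$, where
$$C=B_0+\frac{aa^\top}{1+q},\qquad w=\Big(\sqrt{\tfrac q{1+q}}\,a,\ \sqrt{(1+q)y}\Big).$$
Since $\|w\|^2\le(q+2)y$, subadditivity yields
$$\chi(q)\le\phi((q+2)y)-\phi(y)+F_{B_0}\big(aa^\top/(1+q)\big).$$
The last term is at most $W$ by monotonicity. By the diagonal bound in (F1), it is also at most
$$\frac{\sum_j\phi'(x_j)a_j^2}{1+q}\le\frac{V(y)\,a^\top B_0^{-1}a}{1+q}\le\frac{2We^h}{1+q}.\qquad∎$$

For $K\ge1$ and $h\ge\ln2$, concavity also gives
$$\omega_y(h+\ln2K)\le\frac{2Ke^h-1}{e^h-1}\,\omega_y(h)\le4K\,\omega_y(h). \tag{13}$$

**Theorem 3.** *For every criterion and every $\beta\ge0$,*
$$\frac1{7\kappa}\le\gamma\le\frac{46}{\sqrt\kappa}.$$
*If the criterion is unimodal and $\kappa<\infty$, then also $\gamma\le16(2+\log_2\kappa)/\kappa$.*

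*Proof.* For $\beta=0$ both parameters equal one, so let $\beta>0$. If $\kappa<\infty$, the function $G$ is subadditive by (F1), and Proposition 3 gives $\gamma\ge1/(7\kappa)$.

The upper bounds are trivial for $\kappa\le8$. Otherwise apply Proposition 4 with $4\le r<\kappa/2$. For $K\ge1$, let
$$q=Ke^h,\qquad a_1=(a,\sqrt{qy}),\qquad a_2=(0,\sqrt{qy}).$$
We have $a_1a_1^\top+a_2a_2^\top\succeq\frac12(a_1-a_2)(a_1-a_2)^\top$. By monotonicity and concavity, the joint value is at least $\chi(0)/2\ge W/4$. Since $q+2\le2q$, inequality (12) bounds the sum of the separate values by $2\omega_y(h+\ln2K)+2W/K$. Therefore
$$\gamma\le\frac{8\,\omega_y(h+\ln2K)}W+\frac8K. \tag{14}$$
By (13), $\gamma\le32K/r+8/K$. Take $K=\sqrt r/2$ and let $r\to\kappa/2$.

Now let the criterion be unimodal. Some $x_0\in[y,e^hy]$ has
$$v(x_0)\le\omega_y(h)/h<W/h\le V(y).$$
So $v$ is nonincreasing beyond $x_0$, and $v\le\omega_y(h)/h$ on $[e^hy,\infty)$. It follows that $\omega_y(h+\ln2K)\le(2+\log_2K)\,\omega_y(h)$. With $K=r$, inequality (14) gives $\gamma\le8(3+\log_2r)/r$. Let $r\to\kappa/2$. ∎

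### 4.3. Single-node sensors

The sensors in Theorem 2 read several nodes. When $\gamma=0$, single nodes suffice for hardness.

**Theorem 4.** *If $\gamma=0$, approximating (1) within any positive constant is NP-hard, even for single-node sensors under a partition matroid.*

*Proof.* Take a Label Cover instance with soundness $\delta$, maximum degree $D$ and no isolated vertices.

*Step 1: vectors whose dependencies encode satisfied edges.* Fix rational $p_1,\dots,p_D\in\mathbb R^{2D}$ such that, among these and the standard basis vectors, any $2D$ are independent. The columns of a Cauchy matrix will do. Give each pair of a vertex and a label its own block $\mathbb R^{2D}$, and number the edges at each vertex. The partition has two kinds of parts.

- Each vertex has $2D$ parts. Its $j$th part chooses a label and receives the $j$th basis vector of the corresponding block.
- Each edge has one part, which chooses a satisfying pair of labels. Its vector equals $p_j$ in each of the two corresponding blocks, where $j$ is the number of the edge at that end.

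Call these vectors $g_i$. There are $m\le(4D+1)|\mathcal E|$ parts. Let $\Gamma_S$ be the Gram matrix of a complete selection $S$. At most $3D$ selected vectors meet any block, so $\lambda_1(\Gamma_S)$ is bounded in terms of $D$.

For a satisfying labeling, the edge vectors lie in the span of the vertex vectors. Then $\Gamma_S$ has at least $|\mathcal E|$ zero eigenvalues.

Now suppose that at most $\delta|\mathcal E|$ edges can be satisfied. Call a block *major* if more than $D$ parts of its vertex choose it. Each vertex has at most one major block. Hence at most $\delta|\mathcal E|$ selected edge vectors lie in two major blocks. Delete them.

Consider a linear combination $x$ of the remaining vectors. At most $2D$ of them meet a block that is not major, and their components there are independent members of a fixed finite family. Every remaining edge vector meets such a block. So the coefficients of the edge vectors have Euclidean norm $O_D(\|x\|)$. After subtracting their contribution, the same bound holds for the coefficients of the vertex vectors, which are orthonormal.

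By Cauchy interlacing, there is therefore $\epsilon=\epsilon(D)\in(0,1)$ such that $\Gamma_S\preceq I/\epsilon$ and at most $\delta|\mathcal E|$ eigenvalues of $\Gamma_S$ are below $\epsilon$.

*Step 2: the sampling instance.* By Theorem 3, $\kappa=\infty$, so Proposition 4 applies with any $r$. Let $K\ge1$ and $q=Ke^h/\epsilon$. Take $B=(I\otimes B_0)\oplus yI$, and give sensor $i$ the single vector $(e_i\otimes a,\sqrt{qy}\,g_i)$.

Mixing the selected vectors by an orthogonal matrix that diagonalizes $\Gamma_S$ leaves $A_S$ unchanged. The mixed vectors lie in mutually orthogonal invariant subspaces of $B$, so
$$f(S)=\sum_{j=1}^m\chi\big(q\lambda_j(\Gamma_S)\big).$$
In the satisfiable case, the optimum is at least $|\mathcal E|W/2$. In the other case, (12) and (13) bound it by
$$\delta|\mathcal E|W+mW\Big(\frac2K+\frac{4K}{r\epsilon^2}\Big).$$
Choose $K$ and then $r$ large in terms of $\delta$, so that this is below $2\delta|\mathcal E|W$.

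The data $B_0$, $a$, $y$ and $\sqrt{qy}$ do not depend on the instance. By uniform continuity over eigenvalues in $[0,1/\epsilon]$, they can be made rational while keeping the ratio of the two optima below $5\delta$. Since $\delta$ is arbitrary, the theorem follows. ∎

Theorems 1–4 together give the classification.

**Corollary 1.** *If $\gamma>0$, problem (1) has a randomized polynomial-time approximation with factor $\Omega(\gamma^2)$. For unimodal criteria the factor is $\Omega(\gamma/\log(2/\gamma))$. The implied constants are universal, and any constant factor above $\gamma$ is NP-hard. If $\gamma=0$, every positive constant factor is NP-hard, even for single-node sensors.*

As usual, these hardness statements exclude deterministic algorithms unless P = NP, and randomized ones unless NP ⊆ BPP.

## 5. Examples

We first apply the theorems to two families, with $\alpha=1$ and $\rho=1+\beta$. For a bounded criterion, let $\theta=1-\phi(\beta)/\phi(\infty)$. In (2), take $B=\operatorname{diag}(0,\beta)$, $a_1=(t,t^2)$ and $a_2=(0,t^2)$, and let $t\to\infty$. Each separate value tends to $\phi(\infty)-\phi(\beta)$, and the joint value tends to $2\phi(\infty)-\phi(\beta)$. Hence $\gamma\le2\theta$.

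Both families below are unimodal, so $W_y(h)$ is a supremum over intervals $[x,e^hx]\subseteq(0,y]$. Write $Q(x)=(1+e^hx)/(1+x)$, which increases with $x$.

**Powers of the error covariance.** The criterion $\phi(x)=1-(1+x)^{-p}$, $p>0$, measures the reduction in the trace of the $p$th power of the error covariance. Here
$$\phi(e^hx)-\phi(x)=(1+x)^{-p}\big(1-Q(x)^{-p}\big),$$
so $\kappa\le\rho^p=1/\theta$. The best achievable factor is $\Theta(\rho^{-p})$, uniformly in $p$. The case $p=1$ is the objective of [1].

**Information up to a target accuracy.** For $t>\rho$, the criterion $\phi(x)=\min(\ln(1+x),\ln t)$ counts information only until a variance falls to $1/t$. Here
$$\phi(e^hx)-\phi(x)=\min\Big(\ln Q(x),\ \ln\frac t{1+x}\Big)\qquad(x\le\beta),$$
so again $\kappa\le1/\theta$. The best achievable factor is $\Theta(1-\ln\rho/\ln t)$. It is a constant whenever $t\ge\rho^2$, however ill-conditioned the prior is.

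Finally, Theorem 1 cannot be obtained by replacing the objective with a nearby submodular function, even for the MSE with a white prior.

**Proposition 5.** *For every $d$ there is an instance with $P=I$ and $n=2^d-1$ single-node sensors whose MSE reduction $f$ has the following property. If $g$ is submodular and $f\le g\le Cf$, then $C\ge d/8$.*

*Proof.* Index sensors and coordinates by the vertices of a complete binary tree with depths $0,\dots,d-1$. Let $A_u=a_ua_u^\top$, where
$$a_u=e_u+(d+1)\,a_{\mathrm{parent}(u)}$$
and the root has $a_u=e_u$. Here $\phi(x)=x/(1+x)$.

The vectors on a path from the root to a leaf form the inverse of $I-(d+1)J$, where $J$ is the $d\times d$ shift. That matrix has $d-1$ singular values of size at least $d$. Hence $f(\text{path})\le1+(d-1)/d^2\le2$.

The Gram matrix of the vectors at depth $j$ is at least $I$. So the set $T_j$ of vertices of depth at most $j$ has $f(T_j)\ge2^{j-1}$.

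A uniformly random path contains each vertex of depth $j$ with probability $2^{-j}$. Among random sets with given marginals, the nested one minimizes the expectation of a submodular function [23]. Therefore
$$2C\ge\mathbb E\,g(\text{path})\ge\sum_{j=0}^{d-1}2^{-j-1}g(T_j)\ge d/4.\qquad∎$$

## 6. Conclusion

We classified the concave spectral criteria and prior ranges for which sampling admits a constant-factor approximation under matroid constraints. The answer depends only on the interaction of two measurements at the prior. Every concave criterion is tractable for white priors, at every noise level.

As in [1], the guarantees concern the improvement over the prior and not the residual error. Algorithm 1 runs in polynomial time but is slower than randomized greedy selection, and its constants were not optimized. Three questions remain open: the best constant for white priors, the gap between $\gamma^2$ and $\gamma$ for criteria that are not unimodal, and hardness for single-node sensors under a plain cardinality constraint.
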